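# Learning Out-for-Tat from Scratch: A Sharp Threshold for Cooperation under Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

In simulations, selfish reinforcement learners who may leave their partners discover the Out-for-Tat rule and come to cooperate. The existing policy-gradient theory imposes this rule and studies its consequences. In this paper, we prove that the rule is learned. We consider independent REINFORCE agents in a repeated Prisoner's Dilemma of any length $H\ge2$, with benefit $b$ and cost $c$. Each agent learns whether to cooperate, at rate $\alpha$, and whether to keep its partner, at rate $\eta$. All start from one common policy, which ignores the partner's behaviour. For large populations and small $c/b$, we show that the algorithm follows closed equations for the mean and covariance of the policies. When $\eta/\alpha$ is small, these equations have a sharp threshold in $b^3(\alpha\eta^2)^{1/3}/c^2$. Above it, the population converges to Out-for-Tat and full cooperation. Below it, the rule barely moves and the population converges to defection. The transition is caused by sampling noise: with exact gradients, the same population always defects.

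## 1 Introduction

A social dilemma rewards each agent for a choice that leaves everyone worse off when all make it. The freedom to leave a partner is among the simplest remedies, since it needs neither reputations nor a central authority. Its best-known form is Out-for-Tat (OFT): keep a partner who cooperates and leave one who defects.

A central empirical finding is that OFT need not be imposed. Agents who learn partner selection together with their actions reach cooperation [1], and when their choice is whether to leave, they learn OFT [8, 9]. Russell, Leung and Turrini [11] began a policy-gradient theory of partner selection. They fix the rule and show that the incentive to cooperate comes from the variance of the population. They also observe numerically that a larger learning rate can supply the variance that a uniform population lacks.

The emergence of the rule itself remains unexplained, and the obstacle is circular. Cooperating pays only if agents are selective, and being selective pays only if partners differ. Among identical, indiscriminate agents neither holds, so the expected update leads to defection without changing the rule. A proof must show that noise creates diversity, that diversity teaches the rule, and that the rule rewards cooperation before defection has destroyed the diversity.

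**Contribution** We prove that this happens in the model of [11], with every agent now learning its own rule. We first show that the discrete, finite-population algorithm converges to a nine-dimensional differential equation (Theorem 3.1). We then identify a critical value of
$$\Lambda=\frac{2b^3(\alpha\eta^2)^{1/3}}{(Hc)^2}$$
that separates convergence to defection from convergence to OFT and full cooperation, with rates on both sides (Theorems 4.1 and 4.2). In the cooperative phase, the variance of cooperation tunes itself to $6c/(b(H^2-1))$. To our knowledge, this is the first proof that reinforcement learners acquire both a partner selection rule and cooperation from an uninformed start.

The results are asymptotic. They concern large populations, small $c/b$, and a rule that is learned more slowly than the action. The finite system is followed for an arbitrarily large but fixed multiple of the time in which defection would otherwise take over.

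**Related Literature** *Partner selection.* Games with the option to leave have been studied through equilibria and evolutionary dynamics [5, 6]. The idea that behavioural variation drives a feedback between choosiness and cooperation is due to McNamara et al. [10], who demonstrated it in evolutionary simulations. In our setting there is no mutation or imitation, and the learning algorithm is the only source of variation. Recent analytical papers treat replicator dynamics under a fixed restart rule [12] and noisy imitation under a fixed linking rule [13].

*Learning Dynamics.* Barfuss and Meylahn [2] show that sampling fluctuations can promote cooperation between temporal-difference learners. Wolfe and Plotkin [16] study exact gradient ascent on reactive strategies, where unequal learning rates sustain useful diversity. Neither model has partner selection. Equations for the moments of a narrow population are familiar in quantitative genetics [14]. A noise term that survives in the limiting equations at a critical step size appears in the work of Ben Arous et al. [3] on stochastic gradient descent. Separating two learning rates is standard in stochastic approximation [4].

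*Policy Gradient Dynamics.* Diffusion models of softmax policy gradient in games are developed in [7, 11]. From [11] we take the episode structure, the centring operator used for Proposition 3.1, and the coordinate $F$ of Section 4.1. We do not assume a diffusion approximation.

## 2 Background

This section describes the game, the family of partner selection rules and the learning algorithm.

### 2.1 Repeated Prisoner's Dilemma

In each round, an agent and its partner choose $A,A'\in\{0,1\}$, where $1$ means cooperation. The agent receives $bA'+c(1-A)$, with $b>c>0$. An episode has $H\ge2$ rounds.

A policy is a triple $\xi=(\xi_1,\xi_2,\xi_3)=(x,p,q)$, where

- $x$ is the probability of cooperating;
- $p$ is the probability of keeping a partner who has just cooperated;
- $q$ is the probability of leaving a partner who has just defected.

A pair continues only if both members keep each other. The four rules of [11] are the corners of the $(p,q)$ square.

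| Rule | OFT | Reverse OFT | Always Stay | Always Switch |
|---|---|---|---|---|
| $(p,q)$ | $(1,1)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ |

We call $d=p+q-1$ the *selectivity*. A rule with $d=0$ ignores the partner's action.

### 2.2 Policy Gradient

Each $\xi_i$ comes from a two-action softmax, with logit difference $\theta_i=\log(\xi_i/(1-\xi_i))$. Let $R^h$ be the total reward from round $h$ onwards. Let $B_h$ equal $1$ if the agent's decision after round $h$ agrees with OFT, and $0$ otherwise. REINFORCE [15], with zero baseline and no discounting, makes the updates
$$
\begin{aligned}
\Delta\theta_1&=2\alpha\sum_{h=0}^{H-1}R^h(A_h-x),\\
\Delta\theta_2&=2\eta\sum_{h=0}^{H-2}R^{h+1}A_h'(B_h-p),\\
\Delta\theta_3&=2\eta\sum_{h=0}^{H-2}R^{h+1}(1-A_h')(B_h-q).
\end{aligned}\tag{1}
$$
The factor $2$ appears because the two softmax parameters move in opposite directions. We write $a_i=\xi_i(1-\xi_i)$ and $a=a_1$.

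## 3 Model Formulation

We now define the population process and derive the equations that it follows.

### 3.1 Setup

There are $N$ agents, and $\rho$ is the empirical distribution of their policies. In each episode, a focal agent is chosen uniformly. Its first partner is drawn from $\rho$, and a fresh partner is drawn from $\rho$ whenever the pair separates. After $H$ rounds, the focal agent applies (1).

Every agent starts at
$$\xi(0)=(x_0,\ r_0,\ 1-r_0),\qquad 0<x_0\le\tfrac12,\quad 0<r_0<1.$$
So there is no initial diversity, no selectivity and no bias towards cooperation. Setting all parameters to zero gives $x_0=r_0=\frac12$.

We fix $H,x_0,r_0$ throughout. The law of the process then depends only on $N$ and
$$\varepsilon=\frac{Hc}{b},\qquad \nu=\frac{\eta}{\alpha},\qquad \Lambda=\frac{2b^3(\alpha\eta^2)^{1/3}}{(Hc)^2}.\tag{2}$$
Put $\sigma=\Lambda\nu^{-2/3}=2\alpha b/\varepsilon^2$ and $(\nu_1,\nu_2,\nu_3)=(1,\nu,\nu)$.

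Each episode advances time by $\Delta t=2\alpha Hc/N$. On this clock, the cost alone drives $x$ to zero like $1/t$, however small $c/b$ is. We write $\bar\xi(t)$ for the mean of $\rho$ and $\varepsilon\Gamma^N(t)$ for its covariance matrix.

### 3.2 Opponent Distribution & Reward Structure

An agent with policy $\xi$ keeps a partner whose cooperation probability is $x'$ with probability
$$r(\xi,x')=x'p+(1-x')(1-q).$$
A pair therefore survives a round with probability $\kappa(\xi,\xi')=r(\xi,x')\,r(\xi',x)$. Let $J(\xi;\rho)$ be the expected episodic reward, and let $m_k=\int|\xi'-\bar\xi|^k\,d\rho(\xi')$.

**Proposition 3.1.** *If $\rho$ has mean $\bar\xi$ and covariance $\varepsilon\Gamma$, then*
$$J(\xi;\rho)/b=H\bar x+\varepsilon(1-x)+\Psi(\xi;\rho),\qquad \Psi=\varepsilon f+O(m_3),$$
*where*
$$f(\xi)=\sum_{n=1}^{H-1}(H-n)\,\kappa(\xi,\bar\xi)^{n-1}\sum_{i=1}^3\Gamma_{1i}\,\frac{\partial\kappa}{\partial\xi_i'}(\xi,\bar\xi).\tag{3}$$
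*The error bound also holds for derivatives in $\xi$ up to order three, with a constant depending only on $H$.*

Proofs are collected in Appendix B.

Let $f_i$ and $f_{il}$ denote the first and second derivatives of $f$ in $\xi$, evaluated at $\xi=\bar\xi$. At this point, set
$$V=\Gamma_{11},\qquad Y=\Gamma_{12}+\Gamma_{13},\qquad \tilde Y=x\Gamma_{12}-(1-x)\Gamma_{13},\qquad r=r(\xi,x).$$
For $H=2$, the gradient is
$$f_1=d^2V+rY,\qquad f_2=rV+x\tilde Y,\qquad f_3=rV-(1-x)\tilde Y.\tag{4}$$
The general formulas are in Appendix A.1.

The term $d^2V$ is even in $d$. This agrees with the finding of [11] that OFT and its reverse give the same incentive over two rounds. Learning breaks the tie, because variance pushes both $p$ and $q$ upwards. The term $rY$ has no counterpart under an imposed rule. It rewards cooperation when the more cooperative agents are also the more selective ones.

### 3.3 Evolution of the Mean and Covariance

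From now on, $\xi(t)=(x,p,q)$ denotes the limiting population mean. Consider the system
$$
\begin{aligned}
\dot\xi_i&=\nu_ia_i^2\,(f_i-\mathbf 1_{i=1}),\\
\dot\Gamma&=L\Gamma+\Gamma L^{\mathsf T}+\sigma\,\mathrm{diag}\big(\nu_i^2a_i^3S_i(x)\big),\\
L_{il}&=\nu_ia_i^2f_{il}+2\cdot\mathbf 1_{i=l}\,\dot a_i/a_i,
\end{aligned}\tag{5}
$$
started from $\xi(0)$ and $\Gamma(0)=0$. The polynomials $S_i$ measure the noise of REINFORCE and are given in (11). The vector field is polynomial. While the solution exists, $\xi$ stays in $(0,1)^3$ and $\Gamma$ stays positive semidefinite.

**Theorem 3.1.** *Fix $\Lambda,\nu>0$, and suppose that the solution of (5) exists on $[0,T]$. As $c/b\to0$ and $N\to\infty$, at any relative speed,*
$$\sup_{t\le T}\Big(|\bar\xi(t)-\xi(t)|+|\Gamma^N(t)-\Gamma(t)|\Big)\to0\quad\text{in probability}.$$

The covariance of the population vanishes in this limit, but it has the same order as $c/b$. It therefore affects the mean at leading order. Exact gradient flow corresponds to $\sigma=0$, for which $\Gamma\equiv0$, the rule never changes and $x\to0$.

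## 4 Emergence of Out-for-Tat and Cooperation

We first locate the threshold and then determine the long-run outcome on each side of it.

### 4.1 The Learning-Rate Threshold

Define
$$F(x)=\frac1{1-x}-\frac1x+2\log\frac x{1-x}.$$
Then $F'=a^{-2}$, and $1+|F|$ is comparable to $1/a$.

For small $\nu$, the outcome is decided while the selectivity is still of order $\nu^{1/3}$. Appendix A.3 shows that, on bounded time intervals, a rescaling of (5) converges as $\nu\to0$ to
$$\dot w=\mu\,(D^2a^4I+a^2P)-1,\qquad \dot I=\frac{S_1(x)}a,\qquad \dot D=a^4I,\qquad \dot P=Da^6I^2.\tag{6}$$
Here $w=F(x)$, $x(0)=x_0$ and $I(0)=D(0)=P(0)=0$. The variables $I$, $D$ and $P$ represent the accumulated noise, the selectivity, and the covariance between selectivity and cooperation. The parameter is
$$\mu=4r_0^6(1-r_0)^4\phi_0^2\phi_1\,\Lambda^3,\qquad \phi_k=\sum_{n=1}^{H-1}n^k(H-n)r_0^{2n-2}.\tag{7}$$

**Proposition 4.1.** *System (6) has a global solution for every $\mu>0$. There is a constant $\mu_*=\mu_*(H,x_0)\in(0,\infty)$ such that:*

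1. *if $\mu<\mu_*$, then $\dot w\le-(1-\mu/\mu_*)$ at all times;*
2. *if $\mu>\mu_*$, then $x$ decreases to a single minimum and afterwards increases to $1$.*

Let $\Lambda_*$ be the value of $\Lambda$ for which (7) equals $\mu_*$.

### 4.2 Long-Run Behaviour

System (6) describes only the first, small change in the rule. Learning the whole rule takes a time of order $1/\nu$, on which the reduction is no longer valid. The next result controls the full system for all time.

**Theorem 4.1.** *For each positive $\Lambda\ne\Lambda_*$ there are $\nu_0,C>0$ such that, for all $\nu\in(0,\nu_0]$, system (5) has a global solution with the following properties.*

*(a) If $\Lambda<\Lambda_*$, then for all $t\ge0$,*
$$x(t)\le\frac C{1+t},\qquad |p(t)-p(0)|+|q(t)-q(0)|\le C\nu^{1/3}.\tag{8}$$

*(b) If $\Lambda>\Lambda_*$, then for all $t\ge0$,*
$$1-x(t)\le\frac C{(1+t)^{1/3}},\qquad (1-p(t))+(1-q(t))\le\frac C{1+\nu t}.\tag{9}$$
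*Moreover, $V(t)\to6/(H^3-H)$ as $t\to\infty$.*

Combining this with Theorem 3.1, and doubling $C$, gives the main result.

**Theorem 4.2.** *Let $\Lambda\neq\Lambda_*$ be positive. There are $\nu_0,C>0$ such that, for every $\nu\in(0,\nu_0]$ and every $T<\infty$, the following holds with probability tending to one as $c/b\to0$ and $N\to\infty$. Throughout $[0,T]$, the mean policy $\bar\xi$ of the REINFORCE population satisfies (8) if $\Lambda<\Lambda_*$, and satisfies (9) if $\Lambda>\Lambda_*$.*

The constant $C$ does not depend on $T$. Above the threshold, all but an arbitrarily small fraction of the agents therefore come arbitrarily close to OFT and pure cooperation, and this remains true for the rest of the window.

The limit of $V$ corresponds to a population variance of
$$\varepsilon V=\frac{6c}{b(H^2-1)}.$$
For $H=2$ this is $2c/b$, the critical variance found in [11]. There, it is a level that the initial population must exceed. Here, the population produces it from nothing and then maintains it.

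**Remark 4.1.** A lower bound on $\Lambda$ is necessary at every ratio $\nu\le1$, including equal learning rates. The proof of (a) also gives a $\Lambda_0>0$ such that (8) holds whenever $\Lambda\le\Lambda_0$ and $\nu\le1$.

## 5 Conclusion

We have proved that independent policy-gradient learners can discover Out-for-Tat, and with it cooperation, starting from identical and indiscriminate policies. Sampling noise makes partners differ, these differences teach the rule, and the rule makes cooperation worth its cost. Whether this chain outpaces defection is decided by comparing $(\alpha\eta^2)^{1/3}$ with a constant multiple of $c^2/b^3$.

Three questions remain open. We have not proved the cooperative phase for equal learning rates. We make no claim about $t\to\infty$ at fixed $N$ and $c/b$, where the population need not stay narrow. Finally, other learning algorithms and rematching within a pool of separated agents would require different limiting equations.

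## A Derivations

In both appendices, the subscripts $j,k$ of policy coordinates range over $\{2,3\}$.

### A.1 Derivatives of the Reward

With $r_1=r(\xi,\bar x)$ and $r_2=r(\bar\xi,x)$, formula (3) reads
$$f(\xi)=\sum_{n=1}^{H-1}(H-n)\Big[V(p+q-1)\,r_1^{n-1}r_2^{n}+\big(x\Gamma_{12}-(1-x)\Gamma_{13}\big)\,r_1^{n}r_2^{n-1}\Big].$$
Here $r_1$ is affine in $(p,q)$ and $r_2$ is affine in $x$. At $\xi=\bar\xi$, both equal $r$, and we have $\partial_1r_2=d$ and $\partial_jr_1=e_j$, where $e_2=x$ and $e_3=-(1-x)$.

Write $\langle u_n\rangle=\sum_{n=1}^{H-1}(H-n)r^{2n-2}u_n$. Differentiation gives
$$
\begin{aligned}
f_1&=\big\langle nd^2V+rY+(n-1)d\tilde Y\big\rangle,\\
f_j&=\big\langle rV+(n-1)e_jdV+ne_j\tilde Y\big\rangle,\\
f_{11}&=\big\langle (n-1)d\,[\,2Y+d(ndV+(n-2)\tilde Y)/r\,]\big\rangle,\\
f_{1j}&=\big\langle n\,[\,dV+e_jY+(n-1)e_jd(dV+\tilde Y)/r\,]\big\rangle,\\
f_{jk}&=\big\langle (n-1)\,[\,(e_j+e_k)V+e_je_k((n-2)dV+n\tilde Y)/r\,]\big\rangle.
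\end{aligned}\tag{10}
$$
Every term containing $1/r$ vanishes for $n=1$, so these expressions are polynomials.

### A.2 Second Moments of the Update

Write (1) as $\Delta\theta_i=2\alpha b\,\nu_iZ_i$. The vector $Z$ is bounded by a constant depending on $H$. The matrix $\mathbb E[ZZ^{\mathsf T}]$ is a polynomial in $c/b$, the focal policy and finitely many moments of $\rho$.

Suppose that $c=0$ and that all agents use $\xi$. The partner actions are then independent Bernoulli($x$) variables, and they determine all the rewards. Given these actions, the focal agent's actions and decisions are independent, and the summands in (1) are centred. Also, $R^h/b$ is binomial with parameters $H-h$ and $x$. Hence $\mathbb E[ZZ^{\mathsf T}]=\mathrm{diag}(a_iS_i(x))$, where, with $s_n=nx+n(n-1)x^2$,
$$S_1=\sum_{n=1}^{H}s_n,\qquad S_2=x\sum_{n=1}^{H-1}s_n,\qquad S_3=(1-x)\sum_{n=1}^{H-1}s_n.\tag{11}$$
Each $S_i$ is $O(x)$. The ratio $S_1/a$ is increasing in $x$ and comparable to $1/(1-x)$.

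### A.3 Rescaled Equations

Put $w_i=F(\xi_i)$ and $G_{il}=\Gamma_{il}/(a_i^2a_l^2)$. System (5) becomes
$$
\begin{aligned}
\dot w_i&=\nu_i(f_i-\mathbf 1_{i=1}),\\
\dot G_{il}&=\sum_{m=1}^3a_m^2\big(\nu_if_{im}G_{ml}+\nu_lf_{lm}G_{mi}\big)+\mathbf 1_{i=l}\,\frac{\sigma\nu_i^2S_i}{a_i}.
\end{aligned}\tag{12}
$$
Let $\delta=\nu^{1/3}$, and define
$$\hat w_j=\frac{w_j-w_j(0)}\delta,\quad \hat G_{11}=\delta^2G_{11},\quad \hat G_{1j}=G_{1j},\quad \hat G_{jk}=\frac{G_{jk}}{\delta^2},\quad \hat d=\frac d\delta,\quad \hat V=\delta^2V.$$
By (10), the quantities
$$\hat f_1=f_1,\quad \hat f_j=\delta^2f_j,\quad \hat f_{11}=f_{11}/\delta,\quad \hat f_{1j}=\delta f_{1j},\quad \hat f_{jk}=\delta^2f_{jk}$$
are linear in $\hat V=a^4\hat G_{11}$ and $\Gamma_{1j}=a^2a_j^2\hat G_{1j}$. Their coefficients are polynomials in $(\xi,\hat d,\delta)$. With sums over $m\in\{2,3\}$, we obtain
$$
\begin{aligned}
\dot w_1&=\hat f_1-1,\qquad \dot{\hat w}_j=\hat f_j,\\
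\dot{\hat G}_{11}&=\Lambda S_1/a+2\delta\Big[a^2\hat f_{11}\hat G_{11}+\sum_m a_m^2\hat f_{1m}\hat G_{1m}\Big],\\
\dot{\hat G}_{1j}&=a^2\hat f_{1j}\hat G_{11}+\delta\Big[a^2\hat f_{11}\hat G_{1j}+\sum_m a_m^2(\hat f_{1m}\hat G_{mj}+\hat f_{jm}\hat G_{1m})\Big],\\
\dot{\hat G}_{jk}&=a^2(\hat f_{1j}\hat G_{1k}+\hat f_{1k}\hat G_{1j})+\delta\sum_m a_m^2(\hat f_{jm}\hat G_{mk}+\hat f_{km}\hat G_{mj})+\mathbf 1_{j=k}\,\delta^2\Lambda S_j/a_j .
\end{aligned}\tag{13}
$$
Since
$$\hat d=\sum_j\hat w_j\int_0^1(F^{-1})'\big(w_j(0)+s\delta\hat w_j\big)\,ds,$$
this system is smooth in $\delta$, including at $\delta=0$.

Let $a_0=r_0(1-r_0)$. At $\delta=0$ we have $\hat d=a_0^2(\hat w_2+\hat w_3)$ and
$$\hat f_1=\phi_1\hat d^2\hat V+r_0\phi_0Y,\qquad \hat f_j=r_0\phi_0\hat V,\qquad \hat f_{1j}=\phi_1\hat d\hat V.$$
The solution is then given by (6), with $\mu$ as in (7), through
$$w_1=w,\quad \hat G_{11}=\Lambda I,\quad \hat w_j=r_0\phi_0\Lambda D,\quad \hat G_{1j}=2a_0^2r_0\phi_0\phi_1\Lambda^3P.\tag{14}$$
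Each $\hat G_{jk}$ is a positive constant multiple of $\int_0^t a^2P\,D\dot D\,ds$. By continuous dependence on parameters, solutions of (13) converge to this one on every bounded interval as $\delta\to0$.

## B Missing Proofs

### B.1 Reward Structure and Limiting Equations

#### Proof of Proposition 3.1

Write $\kappa=\kappa(\xi,\cdot)$ and $\mathcal T\varphi=\kappa\varphi-\int\kappa\varphi\,d\rho$. Let $\varphi_h$ be the density, with respect to $\rho$, of the partner's policy in round $h$. A partner is either retained or redrawn, so
$$\varphi_0=1,\qquad \varphi_{h+1}=\kappa\varphi_h+1-\int\kappa\varphi_h\,d\rho=1+\mathcal T\varphi_h.$$
Thus $\varphi_h=\sum_{n=0}^h\mathcal T^n1$. The function $\mathcal T^n1$ has mean zero for $n\ge1$. Summing the expected rewards therefore gives the stated decomposition, with
$$\Psi=\sum_{n=1}^{H-1}(H-n)\int(x'-\bar x)\,\mathcal T^n1\,d\rho.$$

Taylor expansion gives $\kappa=\kappa_0+\ell+O(|\xi'-\bar\xi|^2)$, where $\kappa_0=\kappa(\xi,\bar\xi)$ and $\ell=\nabla_{\xi'}\kappa(\xi,\bar\xi)\cdot(\xi'-\bar\xi)$. Since $\ell$ has mean zero, induction yields
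$$\mathcal T^n1=\kappa_0^{n-1}\ell+O\big(|\xi'-\bar\xi|^2+m_2\big).$$
Substituting this and using $m_1m_2\le m_3$ proves (3). As $\kappa$ is a polynomial, the same remainder bounds hold after differentiation in $\xi$. ∎

#### Proof of Theorem 3.1

Constants may depend on $H,\Lambda,\nu,T$ and the initial policy. Expectations are conditional on the current population. Recall that $2\alpha b=\sigma\varepsilon^2$ and $\Delta t=\sigma\varepsilon^3/N$.

*One update.* Let $\xi^v$ be the policy of agent $v$, and put $y^v=(\xi^v-\bar\xi)/\sqrt\varepsilon$. Let $\zeta^v=\Delta\xi^v/\sqrt\varepsilon$ be the step that $v$ takes if it is selected. Define
$$U_i(\xi)=\nu_ia_i^2\big(\varepsilon^{-1}\partial_i\Psi(\xi;\rho)-\mathbf 1_{i=1}\big).$$
Stop the process when $\mathrm{tr}\,\Gamma^N$ first exceeds $1+\max_{[0,T]}\mathrm{tr}\,\Gamma$. Before then, $m_3\le Cm_2\le C\varepsilon$. By Proposition 3.1, $U$ and its first two derivatives are bounded.

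REINFORCE is unbiased, so $\mathbb EZ_i=a_i\,\partial_iJ/b$, with $\rho$ held fixed. Also, $\Delta\xi_i=a_i\Delta\theta_i+O(\varepsilon^4)$. Together with Appendix A.2, this gives
$$
\begin{gathered}
|\zeta^v|\le C\varepsilon^{3/2},\qquad \mathbb E\zeta^v=\sigma\varepsilon^{5/2}U(\xi^v)+O(\varepsilon^{7/2}),\\
\mathbb E[\zeta^v(\zeta^v)^{\mathsf T}]=\sigma^2\varepsilon^3\Big[\mathrm{diag}(\nu_i^2a_i^3S_i)\big|_{\bar\xi}+O\big(\sqrt\varepsilon\,(1+|y^v|)\big)\Big].
\end{gathered}\tag{15}
$$

*Fourth moments.* Let $y^{uv}=y^u-y^v$ and $\mathcal M=N^{-2}\sum_{u,v}|y^{uv}|^4$. Expand the fourth power and symmetrise the linear term in $(u,v)$. This gives
$$\mathbb E\Delta\mathcal M\le\frac4{N^3}\sum_{u,v}|y^{uv}|^2\,y^{uv}\cdot(\mathbb E\zeta^u-\mathbb E\zeta^v)+\frac{C\varepsilon^3}N(1+\mathcal M).$$
By (15), $|\mathbb E\zeta^u-\mathbb E\zeta^v|\le C\varepsilon^3(1+|y^{uv}|)$. Hence $\mathbb E\Delta\mathcal M\le C\Delta t\,(1+\mathcal M)$.

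The stopped process $e^{-Ct}(1+\mathcal M)$ is therefore a supermartingale. So $\mathcal M$ exceeds a level $R$ by time $T$ with probability at most $e^{CT}/R$. We also stop at that event. Before stopping, Jensen's inequality gives $N^{-1}\sum_v|y^v|^4\le R$, and thus $m_3=O_R(\varepsilon^{3/2})$.

*Closure.* If agent $v$ is selected, then
$$\Delta\bar\xi=\frac{\sqrt\varepsilon}N\zeta^v,\qquad \Delta\Gamma^N=\frac1N\Big[y^v(\zeta^v)^{\mathsf T}+\zeta^v(y^v)^{\mathsf T}+\big(1-\tfrac1N\big)\zeta^v(\zeta^v)^{\mathsf T}\Big].$$
In (15), expand
$$U(\xi^v)=U(\bar\xi)+\sqrt\varepsilon\,\nabla U(\bar\xi)y^v+O(\varepsilon|y^v|^2).$$
The constant term drops out of $\mathbb E\Delta\Gamma^N$ because $\sum_vy^v=0$. By Proposition 3.1, $U(\bar\xi)$ and $\nabla U(\bar\xi)$ agree, up to $O_R(\sqrt\varepsilon)$, with the first right-hand side of (5) and with $L$. Writing $\mathcal F$ for the vector field of (5), we obtain
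$$\mathbb E\Delta(\bar\xi,\Gamma^N)=\Delta t\,\big[\mathcal F(\bar\xi,\Gamma^N)+O_R(\sqrt\varepsilon+1/N)\big],\qquad \mathbb E|\Delta(\bar\xi,\Gamma^N)|^2\le\frac{C\Delta t}N.$$

By Doob's inequality, the supremum of the martingale part is $O(N^{-1/2})$ in $L^2$. Since $\mathcal F$ is locally Lipschitz, Grönwall's inequality gives convergence up to and including the stopping time. In particular, the trace condition is triggered with vanishing probability. Letting $R\to\infty$ completes the proof. ∎

### B.2 The Threshold

#### Proof of Proposition 4.1

Let $E_0=D^2a^4I+a^2P$. We have $\dot w(0)=-1$. At any zero of $\dot w$, we have $\dot a=0$ while $I,D,P$ have positive derivatives. Hence $\ddot w=\mu\dot E_0>0$ there. So either $\dot w<0$ at all times, in which case we call $\mu$ *quiet*, or $\dot w$ changes sign exactly once.

In both cases, $x(s)\le\max(x_0,x(t))$ for $s\le t$. Since $S_1/a\le C/(1-x)$, it follows that $aI\le Ct$. Thus $D,P,E_0$ and $w$ are bounded on bounded intervals, and the solution is global. If $\mu$ is not quiet, then $x\to1$, since an interior limit would force $E_0\to\infty$. By continuous dependence, the values of $\mu$ that are not quiet form an open set.

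*Small values are quiet.* While $\dot w\le-\frac12$, we have $a\le C/(1+t)$ and $I\le Ct$. Then $D,P$ and $E_0$ are bounded independently of $t$ and $\mu$. For small $\mu$, the inequality $\dot w<-\frac12$ therefore persists.

*Large values are not quiet.* If $\mu$ is quiet, then $w(0)-1\le w\le w(0)$ on $[0,1]$. This bounds $E_0(1)$ below, independently of $\mu$. As $\mu E_0(1)<1$, it also bounds $\mu$ above.

*Comparison.* There is thus a largest quiet value, which we call $\mu_*$. Replace $w$ by $\min(w,0)$ on the right-hand sides of (6). For $x\le\frac12$, both $a$ and $S_1/a$ increase with $x$. So each modified right-hand side is nondecreasing in $\mu$ and in all four variables, on the region $I,D,P\ge0$. Picard iteration preserves order, so the modified solution is nondecreasing in $\mu$.

The solution for $\mu_*$ has $w\le w(0)\le0$, so it solves the modified system. For $\mu<\mu_*$, the modified solution lies below it and therefore solves (6). It satisfies $E_0\le1/\mu_*$, which proves the first claim. The second follows from the definition of $\mu_*$. ∎

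**Lemma B.1.** *Let $\mu>\mu_*$ and $W=1/a$. For large $t$, the solution of (6) satisfies*
$$W\asymp t^{5/9},\qquad D\asymp t^{1/3},\qquad I\asymp t^{14/9},\qquad P\lesssim t^{10/9}.$$

*Proof.* Put $X_0=D^2a^4I=D^2\dot D$ and $Y_0=a^2P$. Fix $t_0\ge1$ after which $x$ is increasing and at least $\frac12$. For $t\ge t_0$,
$$X_0+Y_0\ge1/\mu,\qquad \dot I\asymp W,\qquad I\lesssim tW,\qquad P\le D^2\sup_{[0,t]}a^2I.$$
The last bound follows from $\dot P=D\dot D\,a^2I$.

Integrating the equation for $w$ gives $D^3=3\int_0^tX_0\lesssim t+W$. Since $a^2I\lesssim t$, we get
$$1\lesssim X_0+Y_0\lesssim (t+W)^{2/3}\,t/W^2.$$
Hence $W\lesssim t$ and $D^3\lesssim t$.

Fix $T\ge2t_0$, and let $\lambda=\min(1,\min_{[t_0,T]}X_0)>0$. The constants below do not depend on $T$ or $\lambda$. On $[t_0,T]$ we have $D^3\gtrsim\lambda t$. Also $X_0\asymp D^2I/\dot I^4$, so
$$\frac{d}{dt}I^{3/4}\gtrsim D^{1/2}X_0^{-1/4}.$$
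The average of $X_0$ over $[t/2,t]$ is bounded, because $D^3\lesssim t$. For $t\ge2t_0$, integrate over this interval and apply Jensen's inequality. This gives $I\gtrsim\lambda^{2/9}t^{14/9}$, a bound that is trivial on $[t_0,2t_0]$. Using $I\lesssim tW$, we find on $[t_0,T]$ that
$$W\gtrsim\lambda^{2/9}t^{5/9},\qquad a^2I\lesssim\lambda^{-2/9}t^{4/9},\qquad \frac{Y_0^2}{X_0}=\frac{P^2}{D^2I}\lesssim\lambda^{-2/3}.$$

If $\lambda<1$, evaluate the last bound at a time when $X_0=\lambda$. It gives $1/\mu\le\lambda+C\lambda^{1/6}$. So $\lambda$ is bounded below independently of $T$, which proves the lower bounds. Finally, $X_0\gtrsim1$ gives $W^3\lesssim D^2t\lesssim t^{5/3}$. The upper bounds on $I$ and $P$ follow. ∎

### B.3 Long-Run Behaviour

#### Proof of Theorem 4.1(a) and Remark 4.1

We work with (13). At $\delta=0$, Proposition 4.1 gives $w_1\le-(1-\mu/\mu_*)t$. Hence $a=O(1/t)$ and $\hat G_{11}=O(t)$, and the other rescaled variables are bounded. Choose $K\ge4$ with $K\ge4\Lambda\sup_{x\le1/2}S_1/a$, so large that this solution satisfies
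$$w_1\le-t/K,\qquad \hat G_{11}\le Kt,\qquad |\hat w_j|,|\hat G_{1j}|\le K,\qquad |\hat G_{jk}|\le K\sqrt t\tag{16}$$
for $t\ge1$, even with $K/3$ in place of $K$.

Suppose that (16) holds for a solution with $\delta\le1$. Then $x=O_K(1/t)$, the $a_j$ are bounded below, and $\hat d$ is bounded. Moreover, $\hat V$ and $\Gamma_{1j}$ are $O_K(t^{-2})$, and hence so is every $\hat f$. Using $S_j=O(x)$, system (13) gives
$$\dot w_1=-1+O_K(t^{-2}),\qquad \dot{\hat G}_{11}\le K/4+O_K(t^{-2}),$$
$$|\dot{\hat w}_j|+|\dot{\hat G}_{1j}|=O_K(t^{-3/2}),\qquad |\dot{\hat G}_{jk}|=O_K(t^{-1}).$$

Take $t_1$ large in terms of $K$. For small $\delta$, continuous dependence gives (16) at $t_1$ with $K/2$ in place of $K$. Integrating the last estimates shows that (16) stays strict for all $t\ge t_1$. The solution is therefore global, and (8) follows.

For the remark, start from $\Lambda=0$ instead. There, $w_1=w_1(0)-t$ and the other variables vanish, for every $\delta\in[0,1]$. Take $K=4$ and use continuous dependence on $\Lambda$, which is uniform over $\delta\in[0,1]$. ∎

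#### Proof of Theorem 4.1(b)

We use the unscaled variables, and write
$$X=d^2V,\qquad E=X+Y,\qquad Q=\Gamma_{22}+\Gamma_{33},\qquad G=G_{11},\qquad W=1/a.$$

**Entry.** By Lemma B.1, $a^2P$ is bounded. So $0<\hat G_{jk}\le CD^2$ at $\delta=0$, for $t>0$. Together with (14), this gives a constant $C_0$ with the following property. For every large $t_1$, and all $\delta$ small enough in terms of $t_1$, at time $t=t_1$ all entries of $\Gamma$ are positive, $x>\frac12$, and
$$X,\quad E,\quad \frac W{t^{5/9}},\quad \frac{w_j-w_j(0)}{(\nu t)^{1/3}}\ \in\ [1/C_0,\,C_0],\qquad Q\le C_0d^2.\tag{17}$$

We show that the following conditions hold for all $t\ge t_1$:
$$\Gamma_{il}\ge0,\qquad w_j\ge w_j(0),\qquad 1-x\le t^{-1/4},\qquad \frac1M\le E\le M,\qquad Q\le Kd^2.\tag{18}$$

The constants are chosen in the order $M$, $K$, $t_1$, $\delta$, with $M,K>C_0$ and $\nu t_1\le1$. The letter $C$ denotes constants independent of all four. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $M$ and $K$, but not on $t_1$, $\delta$ or $t$.

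Conditions (18) are strict at $t_1$. Suppose that they hold on $[t_1,t_2]$. Steps 1–5 show that they are strict at $t_2$.

**Step 1: signs and sizes.** By Cauchy–Schwarz, $Y^2\le2VQ\le2KX$. Together with $1/M\le E\le M$, this gives $X\asymp1$. In particular,
$$d>0,\qquad V\asymp d^{-2},\qquad Y\lesssim d^2V.$$
By taking $t_1$ large, we can therefore make both $1-x$ and $(1-x)Y/(d^2V)$ as small as we wish. We also have $r\ge xp\ge r_0/2$.

Every negative contribution in (10) contains a factor $1-x$, either through $e_3$ or through $\tilde Y$. Absorbing these contributions gives
$$
\begin{gathered}
\frac EC\le f_1\le CE,\qquad \frac{V+\Gamma_{12}}C\le f_2\le C(V+\Gamma_{12}),\qquad \frac VC\le f_3\le CV,\\
0\le f_{11}\le CdE,\qquad 0\le f_{1j}\le C(dV+Y),\qquad f_{23}\ge0,\qquad |f_{jk}|\le Cf_j.
\end{gathered}\tag{19}
$$
For the last bound, note that $|f_{22}|\le C(V+\Gamma_{12})$ and $|f_{23}|+|f_{33}|\le CV$.

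The off-diagonal second derivatives are nonnegative, so (12) gives
$$\dot G_{il}\ge(\nu_ia_i^2f_{ii}+\nu_la_l^2f_{ll})\,G_{il}.$$
All entries of $\Gamma$ thus stay strictly positive. Since $f_j>0$, both $w_j$ increase. The first two conditions in (18) are therefore strict.

**Step 2: the rule.** By (19), $\dot w_j\asymp\nu/d^2$. Let $u=\sum_j(w_j-w_j(0))$. The two summands have comparable derivatives, and by (17) they have comparable initial values. So each is comparable to $u$, and
$$d\asymp\min(u,1),\qquad 1/a_j\asymp1+u,\qquad \min(u,1)^2\,\dot u\asymp\nu.$$
Integrating from (17) gives $\min(u^3,u)\asymp\nu t$. Since $\dot d=\sum_ja_j^2\dot w_j$ and $|\dot a_j|/a_j\le a_j\dot w_j$, we obtain
$$d\asymp\min\big((\nu t)^{1/3},1\big),\qquad a_j\asymp\frac1{1+\nu t},\qquad \frac{\dot d}d+\frac{|\dot a_j|}{a_j}\lesssim\frac1t.\tag{20}$$
In particular, $1\lesssim\sigma d^2\lesssim t^{2/3}$.

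**Step 3: cooperation.** From $X\asymp1$ we have $G\asymp W^4/d^2$. By (12),
$$\dot G=\sigma S_1W+2a^2G\Big(f_{11}+\sum_jf_{1j}\Gamma_{1j}/V\Big).$$
By (19), the bracket is nonnegative and $O(d)$. Since $S_1\asymp1$ and $a^2Gd\asymp G^{1/2}$,
$$\sigma d^{1/2}G^{1/4}\lesssim\dot G\lesssim\sigma d^{1/2}G^{1/4}+G^{1/2}.$$

At $t_1$, (17) gives $G^{3/4}\asymp\sigma d^{1/2}t$. Integrating the lower bound, with $d$ as in (20), gives $G^{3/4}\gtrsim\sigma d^{1/2}t$ throughout. For the upper bound, $G$ and $d$ are increasing, so
$$G(t)\lesssim G(t_1)+t\big(\sigma d^{1/2}G^{1/4}+G^{1/2}\big).$$
Hence $G\lesssim(\sigma d^{1/2}t)^{4/3}+t^2$. In terms of $W$, these bounds give
$$(\sigma d^2t)^{4/3}\lesssim W^4\lesssim(\sigma d^2t)^{4/3}+t^2.$$
Consequently,
$$t^{1/3}\lesssim W\lesssim t^{5/9},\qquad 0\le\dot G/G\lesssim1/t+a^2.\tag{21}$$
As $1-x\le2/W$, the third condition in (18) is strict for large $t_1$.

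**Step 4: the incentive to cooperate.** Differentiate $X=d^2a^4G$ and $\Gamma_{1j}=a^2a_j^2G_{1j}$. By (12),
$$
\begin{aligned}
\dot E={}&(4X+2Y)\frac{\dot a}a+X\Big(\frac{2\dot d}d+\frac{\dot G}G\Big)\\
&+\sum_j\Big[2\Gamma_{1j}\frac{\dot a_j}{a_j}+a^2\sum_{m=1}^3f_{1m}\Gamma_{mj}+\nu a_j^2\sum_{m=1}^3f_{jm}\Gamma_{m1}\Big].
\end{aligned}
$$
By (18) and (19), the first inner sum is $O(d)$ and the second is $O(d^{-3})$. By (20), $\nu a_j^2d^{-3}\lesssim1/t$. So all terms after the first are $O(1/t+a^2)$, which is $O(at^{-1/3})$ by (21). Since $\dot a/a=-(2x-1)a(f_1-1)$,
$$\dot E=a\Big[-(2x-1)(4X+2Y)(f_1-1)+O(t^{-1/3})\Big].\tag{22}$$

Choose $M\ge2C$, with $C$ as in (19). If $E=M$, then $f_1\ge2$, and if $E=1/M$, then $f_1\le\frac12$. For large $t_1$, (22) gives $\dot E<0$ in the first case and $\dot E>0$ in the second. So $E$ reaches neither bound.

**Step 5: the spread of the rules.** By (5),
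$$\dot\Gamma_{jj}=4\frac{\dot a_j}{a_j}\Gamma_{jj}+2\nu a_j^2\Big(f_{1j}\Gamma_{1j}+\sum_kf_{jk}\Gamma_{jk}\Big)+\sigma\nu^2a_j^3S_j.\tag{23}$$
We bound the coefficients by the progress $\dot d$ of the mean rule. First, $\dot a_j/a_j\le\dot\xi_j/\xi_j\le C\dot d$. Next, $\dot\xi_j=\nu a_j^2f_j$, so (19) gives
$$\nu a_j^2\big(V+|f_{jk}|\big)\le C\dot d.$$
Finally, $Y\le M$ and $Y^2\le2VQ$ give
$$f_{1j}\Gamma_{1j}\le C(dV+Y)Y\le CV(Md+2Q).$$
Therefore
$$\dot Q\le C\dot d\,(Q+Md)+C\sigma\nu^2(a_2^3+a_3^3).$$

By (20), the last term has integral $O(\sigma\nu^2\min(t,1/\nu))=O(\delta d^3)$. Since $\int\dot d\le1$, Grönwall's inequality gives
$$Q\le e^C\big(C_0+CM+O(\delta)\big)\,d^2.$$
Here $C$ does not depend on $K$. Choose $K=e^C(C_0+CM+1)$. The last condition in (18) is then strict for small $\delta$.

**Step 6: conclusion.** Under (18), $\Gamma$ is bounded, because $V\lesssim d(t_1)^{-2}$ and $Q\le K$. The solution is therefore global and satisfies (18) for all $t\ge t_1$. The bounds (9) follow from (20) and (21). On $[0,t_1]$ they hold after enlarging the constant, since $t_1$ does not depend on $\nu$.

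It remains to find the limit of $V$. Fix $\nu$ and let $t\to\infty$. By Step 2,
$$\dot a_j/a_j=-(2\xi_j-1)a_j\dot w_j\le-\beta/t$$
for some $\beta>0$ and all large $t$. The remaining terms of (23) are of order $t^{-2}$. Hence $Q\to0$, and so $Y\to0$.

Since $r,d\to1$, formula (10) gives $f_1=\phi E+o(1)$, where
$$\phi=\sum_{n=1}^{H-1}n(H-n)=\frac{H^3-H}6.$$
Equation (22) becomes $\dot E=a\,[-4E(\phi E-1)+o(1)]$. We have $E\ge1/M$, and $\int^\infty a\,dt=\infty$ by (21). Thus $E\to1/\phi$, and therefore $V\to6/(H^3-H)$. ∎
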